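# Near-linear inference of regular languages with small universal automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much of an observation table does a learner have to fill in? We show that the answer is governed by the universal automata of the target language and of its complement. If these have $n$ and $\bar n$ states and the minimal DFA has $N$ states, then a deterministic polynomial-time learner needs only $\tilde O(|\Sigma|\,N\log(n\bar n))$ membership and equivalence queries. The classical bounds are quadratic in $N$. For a fixed alphabet of at least four letters and hypotheses of polynomial size, our bound is optimal up to logarithmic factors, even among randomized learners.

## 1. Introduction

**Grammatical Inference**

Most query learners for regular languages sort prefixes into classes by testing them against suffixes. The outcomes form an *observation table*, whose maximal all-one rectangles are called *factors*. Björklund et al. (preprint) take these factors as the states of a hypothesis and thereby infer the *universal automaton* (UA) of the target. We ask a different question about the same objects: *if a table has few factors, can most of its cells be left unasked?*

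**Learning Models**

We work with the *minimally adequate teacher* (MAT) of Angluin (1987). A *membership query* (MQ) asks whether a word belongs to the target $L\subseteq\Sigma^*$. An *equivalence query* (EQ) proposes an automaton. The teacher either accepts it, which ends the run, or returns an arbitrary word on which it errs. We write $m$ for the length of the longest such counterexample.

**Learning Objects**

Let $N$ be the number of states of the minimal total DFA of $L$. Let $n$ and $\bar n$ be the numbers of states of the UA of $L$ and of its complement. The learner of Björklund et al. (preprint) comes with bounds of $|\Sigma|n^3$ EQs and, for short counterexamples, $O(n^{12})$ MQs. Since $N\le n$, one can do better by learning the DFA and converting it. The best bound known to us for efficient DFA learners is $O(|\Sigma|N^2+N\log m)$ queries (Rivest and Schapire, 1993; Vaandrager et al., 2022). Its leading term is the size of a full table.

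**Motivation and Results**

Although the UA is never smaller than the minimal DFA, its size does control the cost of learning, through the quantity

$$\lambda=\log_2(n\bar n),\qquad 2\log_2N\le\lambda\le 2N .$$

We prove two results, with $\tilde O$ and $\tilde\Omega$ hiding factors polylogarithmic in $N$, $|\Sigma|$ and $m$.

- Every regular language can be learned deterministically in polynomial time with $\tilde O(|\Sigma|N\lambda)$ queries. The hypotheses are DFA with at most $N$ states, and neither $N$ nor $\lambda$ is known in advance (Theorem 16).
- Over four letters, $\tilde\Omega(N\lambda)$ queries are necessary in the worst case, for essentially the whole range of $\lambda$. This holds for randomized learners of unlimited computing power whose hypotheses are NFA of polynomial size (Theorem 22).

In particular, if both universal automata have size polynomial in $N$, then polylogarithmically many queries per transition suffice. The learner rests on a rotation for discrimination trees that generalizes the rotation of search trees, and on a rule for postponing queries.

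## 2. Preliminaries

Logarithms are binary. We write $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise. The complement of $L$ is $\bar L$, and the reversal of a word $z$ is $z^R$.

### 2.1. Finite-State Automata

An NFA may have several initial states. The *residual* of $L$ by a word $w$ is $w^{-1}L=\{e\mid we\in L\}$. The $N$ residuals of $L$ are the states of its minimal total DFA. We assume $N\ge2$, since otherwise the first hypothesis of our learner is correct.

### 2.2. Factors of a Language and Universal Automata

A *factor* of $L$ is a pair $\langle X,Y\rangle$ of possibly empty languages that is maximal, under componentwise inclusion, subject to $XY\subseteq L$. The factors are the states of the UA. The state $\langle X,Y\rangle$ is initial if $\varepsilon\in X$ and accepting if $X\subseteq L$. It has an $a$-transition to $\langle X',Y'\rangle$ if $Xa\subseteq X'$. The following fact is classical (Conway, 1971; Lombardy and Sakarovitch, 2008).

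**Lemma 1** *The number of distinct intersections of residuals of $L$ is $n$, and the number of distinct unions is $\bar n$. The empty intersection $\Sigma^*$ and the empty union $\emptyset$ are included. Hence $N\le n,\bar n\le2^N$.*

**Proof** In a factor we have $Y=\bigcap_{x\in X}x^{-1}L$ and $X=\{x\mid xY\subseteq L\}$. Conversely, the second formula turns any intersection $Y$ of residuals into a factor. The residuals of $\bar L$ are the complements of those of $L$, which gives the claim on unions. ■

**Example 1** Let $L_k=\{a,b\}^*a\{a,b\}^k$. Its residuals are the languages $L_k\cup\bigcup_{j\in P}\{a,b\}^j$ with $P\subseteq\{0,\dots,k\}$. They are closed under binary union and intersection, so $N=2^{k+1}$ and $n=\bar n=N+1$. The exponential succinctness claimed for this family in Theorem 1 of Björklund et al. (preprint) therefore does not hold. However, $\lambda$ is almost as small as possible here, and our learner needs only $\tilde O(N)$ queries.

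### 2.3. Observation tables

For finite sets $W$ of *rows* and $E$ of *tests*, the observation table has the entry $L(we)$ in the cell $(w,e)\in W\times E$. We do not require $E$ to be suffix-closed.

**Example 2** Let $C_N\subseteq\{a,b\}^*$ consist of the words with at least $N-1$ letters $a$. Its $N$ residuals form a chain, and every test cuts this chain in at most one place. A table that separates all residuals thus has at least $N(N-1)$ cells, although $n=N$ and $\bar n=N+1$.

So few factors do not imply a small table. Any saving has to come from leaving cells empty.

## 3. Stars in tables

We use the number of factors through the *star number* of Hanneke and Yang (2015), applied to the family of residuals.

**Definition 2 (Star)** *A* star of size $r$ *consists of words $w_0,w_1,\dots,w_r$ and $e_1,\dots,e_r$ such that, for all $1\le i,j\le r$,*

$$L(w_je_i)\neq L(w_0e_i)\iff i=j .$$

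*The largest size of a star is denoted by $s$.*

The words $w_j$ have distinct residuals, so $1\le s<N$. The languages $L$ and $\bar L$ have the same stars.

**Lemma 3** *We have $s\le\lambda\le2(s+1)\log(N+1)$. If $L$ has at most $k$ residuals that are pairwise incomparable under inclusion, then $s\le 2k$.*

**Proof** Take a star of size $s$ and let $J_\beta=\{i\mid L(w_0e_i)=\beta\}$. For $I\subseteq J_1$ and $i\in J_1$, the intersection $\bigcap_{j\in I}w_j^{-1}L$ contains $e_i$ exactly if $i\notin I$. Hence $2^{|J_1|}\le n$ by Lemma 1, and the residuals $w_j^{-1}L$ with $j\in J_1$ are pairwise incomparable. The same argument for $\bar L$ and $J_0$ gives $2^{|J_0|}\le\bar n$ and a second incomparable family. Since $s=|J_0|+|J_1|$, both upper bounds on $s$ follow.

Now write an intersection of residuals with as few terms $w_1^{-1}L,\dots,w_b^{-1}L$ as possible. For each $i$, some word $e_i$ lies in every term except the $i$th. If $b\ge1$, taking $w_b$ in the role of $w_0$ gives a star of size $b-1$. Thus $b\le s+1$ and $n\le(N+1)^{s+1}$. The same bound holds for $\bar n$. ■

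The next lemma says that, on given rows, a long conjunction of tests is equivalent to a short one. It is essentially the bound of Hanneke and Yang (2015) on compression sets for version spaces.

**Lemma 4** *Let $U$ be a set of words, let $w_0,e_1,\dots,e_t$ be words, and let $D_i=\{w\in U\mid L(we_i)\ne L(w_0e_i)\}$. If $J\subseteq\{1,\dots,t\}$ is inclusion-minimal with $\bigcup_{j\in J}D_j=\bigcup_{i=1}^tD_i$, then $|J|\le s$.*

**Proof** By minimality, each $D_j$ with $j\in J$ contains a word $w_j$ that lies in no other $D_i$ with $i\in J$. Together with $w_0$ and the tests $e_j$, these words form a star. ■

## 4. Properties of hypotheses

Our data structure is a discrimination tree (Kearns and Vazirani, 1994) in which rows may wait at inner nodes. The hypothesis guesses where a waiting row would end up.

**Definition 5 (Lazy tree)** *A* draft *$T$ consists of*

- *a finite prefix-closed set $S\ni\varepsilon$ of* states, *and the set $W=\{\varepsilon\}\cup S\Sigma\supseteq S$ of rows,*
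- *a finite tree in which each inner node $x$ has a test $e_x\in\Sigma^*$ and two children $x0$ and $x1$, and*
- *a node $\mathit{pos}(w)$ for each row $w$,*

*subject to two conditions.*

1. *If $\mathit{pos}(w)$ is at or below the child $x\beta$ of $x$, then $L(we_x)=\beta$.*
2. *The states are positioned at pairwise distinct leaves.*

*A* lazy tree *is a draft in which every leaf holds a state.*

Two states are separated by the test at their lowest common ancestor. Hence in every draft

$$|S|\le N\qquad\text{and}\qquad|W|\le M:=|\Sigma|N+1 .$$

The *weight* $\mathit{wt}(x)$ is the number of rows at or below $x$. The *heavy child* of an inner node is the child of larger weight, with ties resolved in favour of the $0$-child.

**Definition 6 (Automaton associated to a lazy tree)** *For a row $w$, let $\mathit{rep}(w)$ be the state at the leaf reached from $\mathit{pos}(w)$ by always moving to the heavy child. The DFA $\mathcal H_T$ has state set $S$, initial state $\varepsilon$, accepting states $S\cap L$, and transitions $\delta(u,a)=\mathit{rep}(ua)$.*

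Counterexamples are analysed by the binary search of Rivest and Schapire (1993).

**Lemma 7** *From a counterexample to $\mathcal H_T$ of length at most $m$, one can find a row $w$ and a word $e$ with $L(we)\ne L(\mathit{rep}(w)e)$, together with these two values, using $\lceil\log m\rceil$ MQs.*

**Proof** Let $a_1\cdots a_k$ be the counterexample, let $u_i$ be the state reached after $i$ letters, and put $g(i)=L(u_ia_{i+1}\cdots a_k)$. Then $g(k)$ is the answer of $\mathcal H_T$ and $g(0)$ is its opposite. Binary search finds an $i$ with $g(i-1)\ne g(i)$. Take $w=u_{i-1}a_i$ and $e=a_{i+1}\cdots a_k$. ■

We measure progress with two quantities. The first will pay for rebalancing, and the second will bound the number of EQs.

**Definition 8** *The* path length *and the* entropy *of a draft are*

$$\Phi(T)=\sum_{w\in W}\mathit{depth}(\mathit{pos}(w)),\qquad \mathit{Ent}(T)=\min_\theta\sum_{w\in W}-\log\theta(\mathit{pos}(w)).$$

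*Here $\theta$ ranges over the probability distributions on the leaves, and $\theta(x)$ is the total probability of the leaves at or below $x$.*

Let $\varphi(i,j)=(i+j)\log(i+j)-i\log i-j\log j$, where $0\log0=0$.

**Lemma 9** *We have $\mathit{Ent}(T)=\sum_x\varphi(\mathit{wt}(x0),\mathit{wt}(x1))$, summed over the inner nodes. For a lazy tree, $0\le\mathit{Ent}(T)\le M\log N$.*

**Proof** Choosing $\theta$ amounts to choosing, at each inner node $x$, a probability $p_x$ of moving to $x0$. The sum in Definition 8 then equals

$$\sum_x\bigl(-\mathit{wt}(x0)\log p_x-\mathit{wt}(x1)\log(1-p_x)\bigr),$$

and the minimum of the term for $x$ is $\varphi(\mathit{wt}(x0),\mathit{wt}(x1))$. For the upper bound, take the uniform distribution on the at most $N$ leaves. ■

We say that a draft $T'$ *refines* $T$ if $W\subseteq W'$ and there is a map $\mu$ from the leaves of $T'$ to those of $T$ with the following property: for each $w\in W$, it sends all leaves at or below $\mathit{pos}'(w)$ to leaves at or below $\mathit{pos}(w)$.

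**Lemma 10** *If $T'$ refines $T$, then $\mathit{Ent}(T')\ge\mathit{Ent}(T)$.*

**Proof** Let $\theta'$ be optimal for $T'$ and let $\theta$ be its image under $\mu$. Then $\theta(\mathit{pos}(w))\ge\theta'(\mathit{pos}'(w))$ for all $w\in W$. The rows in $W'\setminus W$ contribute non-negative terms. ■

We need three operations. The procedure `Tidy` takes a draft and asks no queries.

1. Delete all nodes of weight zero. A node that loses both children becomes a leaf.
2. While some node has exactly one child, drop its test and identify it with that child.
3. At every leaf that holds no state, pick a row $w$ and add it to $S$. Position the new rows $wa$, $a\in\Sigma$, at the root.

**Lemma 11** *`Tidy` turns a draft into a lazy tree. It does not increase $\Phi$ and does not decrease $\mathit{Ent}$.*

**Proof** No row acquires a new test above it, and the states stay at distinct leaves. After the first step every leaf holds a row, so the third step is possible. It keeps $S$ prefix-closed. No depth increases, and new rows have depth zero. Finally, map each surviving leaf to itself and each node that became a leaf to some former leaf below it. This shows that the result refines the draft, so Lemma 10 applies. ■

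The procedure `Sift`$(w)$ moves the row $w$ from its position down to a leaf. At each inner node $x$ it asks for $\beta=L(we_x)$ and proceeds to $x\beta$. No other row moves.

**Lemma 12** *On a lazy tree, `Sift`$(w)$ does not decrease $\mathit{Ent}$. Let $u=\mathit{rep}(w)$ before the call. If $w$ does not end at the leaf of $u$, then $\mathit{Ent}$ grows by at least $\log\frac32$.*

**Proof** Each step increases one argument of one term in Lemma 9. The function $\varphi$ is symmetric, and

$$\varphi(i+1,j)-\varphi(i,j)=\int_i^{i+1}\log\Bigl(1+\frac j\xi\Bigr)\,d\xi\ \ge\ \log\Bigl(1+\frac j{i+1}\Bigr)\ \ge\ 0 .$$

If $w$ misses the leaf of $u$, then at some step it enters a child of weight $i$ whose sibling has weight $j\ge i\ge1$. At that step $j/(i+1)\ge\frac12$. ■

The procedure `Rotate`$(x,y)$ shortens a downward path $x=x_0,x_1,\dots,x_t=y$ in a lazy tree. Let $e_i$ be the test at $x_{i-1}$, and let $\beta_i$ be the outcome that leads to $x_i$. A row $w$ *fails* test $i$ if $L(we_i)\ne\beta_i$. Let $U$ be the set of rows at or below $x$ but not at or below $y$. The procedure has two phases.

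*Inspection.* Ask the $t|U|$ queries $we_i$ with $w\in U$, and let $D_i\subseteq U$ be the set of rows that fail test $i$. By discarding indices one at a time, find an inclusion-minimal $J$ with $\bigcup_{j\in J}D_j=\bigcup_iD_i$.

*Reconstruction.* Replace the subtree at $x$ by a path that carries the tests $e_j$, $j\in J$, in increasing order.

- The outcomes $\beta_j$ lead along this path, which ends in the old subtree at $y$. The rows of that subtree stay where they are.
- The other outcome of test $j$ leads to a fresh copy $T_j$ of the whole old subtree at $x$, initially without rows.
- A row of $U$ that fails some test moves to the copy of its old position in $T_j$, where $j$ is the least index in $J$ that it fails.
- A row of $U$ that fails no test moves to $y$.

Finally, call `Tidy`.

**Lemma 13** *The inspection yields $|J|\le s$. The reconstruction yields a lazy tree, does not decrease $\mathit{Ent}$, and changes $\Phi$ by at most*

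$$|J|\,|U|-(t-|J|)\,\mathit{wt}(y),$$

*where the weight is taken before the call.*

**Proof** A row at or below $y$ fails none of the tests. With such a row as $w_0$, Lemma 4 gives $|J|\le s$.

Consider the structure before `Tidy` is called. A row that moves into $T_j$ passes the earlier tests of $J$, fails test $j$, and then meets the same tests as before. A row at or below $y$ passes all tests of $J$. So the first condition of Definition 5 holds.

A row of $U$ that was positioned off the path fails the test at which its branch leaves the path. Hence the rows that move to $y$ were waiting at one of $x_0,\dots,x_{t-1}$, and none of them is a state. Every state thus lies at its old leaf or at a copy of it, and we have a draft.

Let $\mu$ send every leaf to its original. For a row that stays, or moves to a copy of its position, the refinement condition is immediate. For a row that moves to $y$, it holds because $y$ was below its old position. So the draft refines the old tree.

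Each row of $U$ gains at most $|J|$ in depth. Each row that was at or below $y$ loses $t-|J|$, and all other depths are unchanged. Lemmas 10 and 11 finish the proof. ■

**Example 3** For $C_N$ with $N\ge4$, suppose that a path carries the tests $\varepsilon,a,aa$, each with outcome $0$. Then $D_1\subseteq D_2\subseteq D_3$, so $J=\{3\}$ is a valid choice. The test $aa$ moves to the top, just as when a search tree is rebalanced. In general up to $s$ tests move to the top. Rows that shared a leaf may then be separated, and `Tidy` may find new states.

## 5. Inference algorithm

A lazy tree is *$t$-balanced* if $\mathit{wt}(y)<\mathit{wt}(x)/2$ whenever $y$ lies exactly $t$ levels below $x$. The learner maintains a lazy tree $T$ and an integer $t$.

The procedure `MakeBalanced` repeats the following until $T$ is $t$-balanced. Choose a violating pair $x,y$ and run the inspection of `Rotate`$(x,y)$. If $3|J|\le t$, carry out the reconstruction. Otherwise leave $T$ unchanged and double $t$.

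**Initialization** Let $S=\{\varepsilon\}$ and $t=3$. The tree is a single leaf that holds all rows.

**Loop** Submit $\mathcal H_T$, and stop if it is accepted. Otherwise proceed as follows.

1. Find $w$ and $e$ by Lemma 7, and let $u=\mathit{rep}(w)$.
2. Call `Sift`$(w)$.
3. If $w$ has reached the leaf of $u$, give this node the test $e$ and two children. Move $w$ and $u$ to their respective children, leave all other rows in place, and call `Tidy`.
4. Call `MakeBalanced`.

**Lemma 14** *Every call of `MakeBalanced` terminates and leaves a tree of height less than $h:=6s(\log M+1)$. An inspection that is followed by a reconstruction costs at most three times the resulting decrease of $\Phi$. All other inspections of the run together cost at most $6sM$ MQs.*

**Proof** By Lemma 13, $t$ is doubled only when $t<3|J|\le3s$. So $t\le6s$ throughout. An inspection costs at most $tM$ queries, and summing over the doublings gives at most $6sM$.

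For a violating pair we have $|U|=\mathit{wt}(x)-\mathit{wt}(y)\le\mathit{wt}(y)$. If $3|J|\le t$, then by Lemma 13 the path length drops by at least

$$(t-2|J|)\,\mathit{wt}(y)\ \ge\ \tfrac t3\,\mathit{wt}(y).$$

This is at least one third of the cost $t|U|$. It is also at least $1$, which proves termination.

In a $t$-balanced lazy tree, a node of depth $jt$ has weight between $1$ and $M/2^j$. Hence $j\le\log M$, and the height is less than $t(\log M+1)\le h$. ■

**Lemma 15** *The learner receives at most $2M\log N$ counterexamples.*

**Proof** By Lemmas 11, 12 and 13, none of the three operations decreases the entropy. If $w$ misses the leaf of $u$ in Step 2, the entropy grows by at least $\log\frac32>\frac12$. Otherwise Step 3 adds the term $\varphi(1,1)=2$ to the sum in Lemma 9. By the same lemma, the entropy stays between $0$ and $M\log N$. ■

We can now state the main result.

**Theorem 16** *The learner identifies the minimal DFA of $L$ with at most $2M\log N+1$ equivalence queries and*

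$$O\bigl(|\Sigma|\,N\log N\,\bigl(s\log(|\Sigma|N)+\log m\bigr)\bigr)$$

*membership queries, where $M=|\Sigma|N+1$ and $s\le\log(n\bar n)$. It is deterministic and runs in time polynomial in $|\Sigma|$, $N$ and $m$. The UA of $L$ can then be computed, without further queries, in time polynomial in $|\Sigma|$ and $n$.*

**Proof** Let $R\le2M\log N$ be the number of counterexamples. The last hypothesis accepts $L$ and has at most $N$ states, so it is minimal. The MQs fall into four groups.

1. Determining the accepting states takes at most $N$ queries.
2. Step 1 takes at most $R\lceil\log m\rceil$ queries in total.
3. Step 2 takes at most $Rh$ queries in total, by Lemma 14.
4. The path length starts at $0$ and is never negative. It grows only in Steps 2 and 3, by at most $h+2$ per counterexample. By Lemma 14, Step 4 therefore takes at most $3R(h+2)+6sM$ queries in total.

These add up to the stated bound, and $s\le\log(n\bar n)$ is Lemma 3. There are at most $R(h+2)$ reconstructions, each producing a draft with $O(sN)$ nodes. Rows have length at most $N$ and tests have length at most $m$. So the running time is polynomial.

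For the UA, consider the columns $\mathit{col}(e)=\{u\in S\mid ue\in L\}$ of the final DFA. By the mirror image of Lemma 1, the factors correspond to the intersections of columns. In particular, there are at most $n$ distinct columns. Generate them from $\mathit{col}(\varepsilon)$ by taking preimages under the letters, close under intersection, and read off the automaton as in Section 2.2. ■

**Corollary 17** *The learner asks $\tilde O(|\Sigma|Nk)$ queries in each of the following cases.*

1. *The universal automata of $L$ and $\bar L$ have at most $N^k$ states.*
2. *Both $L$ and $\bar L$ are accepted by NFA with at most $k$ states.*
3. *$L$ has at most $k$ pairwise incomparable residuals.*

**Proof** The first and third cases follow from Lemma 3. If an NFA with $k$ states accepts $L$, then every union of residuals is the language accepted from some set of its states. Thus $\bar n\le2^k$, and symmetrically $n\le 2^k$. ■

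**Remark 18** New tests arise only in Step 3, each together with a new state. Outside Step 1, the learner therefore reads only cells of one table with at most $M$ rows and $N$ tests, counting $\varepsilon$. Of these at most $MN$ cells it reads $O(sM\log^2M)$. The proof uses only stars inside this table, so $s$ may be replaced by the star number of the table.

## 6. A matching lower bound

We now construct targets that need about $N\lambda$ queries. They consist of $K$ blocks, each hiding a hash function with $d$ values and each costing about $d^2$ queries. Placing the blocks side by side would make $\log\bar n$ proportional to $K$. We avoid this by stacking them, so that corresponding residuals of different blocks are nested.

Fix integers $K,\ell\ge1$ and $d=2^r\ge8$. Let $V=\{0,1\}^r$ and $k=r+\ell$. A *program* $\pi$ consists of permutations $\pi_{\tau,\alpha}$ of $V$, one for each *layer* $1\le\tau\le\ell$ and each $\alpha\in\{0,1\}$. A binary word $x=\alpha_{\tau+1}\cdots\alpha_\ell$ of length at most $\ell$ acts through the last $|x|$ layers:

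$$\pi_x=\pi_{\ell,\alpha_\ell}\circ\dots\circ\pi_{\tau+1,\alpha_{\tau+1}} .$$

A *key* is a word $z=vx$ with $v\in V$ and $x\in\{0,1\}^\ell$, and its *value* is $\pi(z)=\pi_x(v)$. Given programs $\pi^0,\dots,\pi^{K-1}$, define

$$B_i=\{z\,z'^R\mid z,z'\text{ are keys with }\pi^i(z)=\pi^i(z')\},$$

$$L=\{a^iyb^j\mid y\in\{0,1\}^{2k},\ 0\le j<K,\ \text{and either } i>j,\text{ or } i=j\text{ and }y\in B_j\}.$$

**Lemma 19** *For all programs, $n\le3kKd$ and $\log\bar n\le(2k+1)(d+\log K+1)$.*

**Proof** A partial DFA for $B_i$ reads $v$ with a binary tree and applies the $\ell$ layers. It then applies the inverse permutations in the opposite order. Finally it checks that the remaining $r$ letters spell the current element of $V$ backwards. This DFA has at most $d$ states per level and one accepting state, and each letter acts injectively. So words of a given length yield at most $d$ non-empty residuals of $B_i$, and these are pairwise disjoint.

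Let $P_i=\{b^j\mid 0\le j<i\}$. Every residual of $L$ lies in one of the following families.

- $\mathcal F_0$ is the chain of the languages $(a^i)^{-1}L$ with $0\le i\le K$.
- For $0<\tau<2k$, the family $\mathcal F_\tau$ consists of $\{0,1\}^{2k-\tau}P_K$ and the languages $\{0,1\}^{2k-\tau}P_i\cup Qb^i$. Here $i<K$, and $Q$ is empty or a residual of $B_i$ by a word of length $\tau$.
- $\mathcal F_{2k}$ is the chain $\emptyset=P_0\subset\dots\subset P_K$.

Every word in a member of $\mathcal F_\tau$ has exactly $2k-\tau$ binary letters, so members of different families are disjoint. Within a family, members with different indices $i$ are nested, and members with the same index have disjoint parts $Q$. Each family is thus closed under binary intersection and has at most $K(d+1)+1\le\frac54Kd$ members. Since $k\ge4$, Lemma 1 gives $n\le1+\frac54(2k+1)Kd\le3kKd$.

A union within one family is determined by the largest index used and the set of non-empty parts $Q$ at that index. This leaves at most $K2^d+1$ possibilities, and so $\bar n\le(K2^d+1)^{2k+1}$. ■

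Let $f=3\ell+3$ and $p=(2f+3)/d$. A program is *good* if, for any two distinct binary words $x,x'$ of equal length at most $\ell$, at most $f$ elements $v$ satisfy $\pi_x(v)=\pi_{x'}(v)$.

**Lemma 20** *A uniformly random program is good with probability at least $1-2^{-\ell-2}$.*

**Proof** Take a layer in which $x$ and $x'$ differ. The permutation that $x$ uses there occurs exactly once in $\pi_{x'}^{-1}\circ\pi_x$, so this product is uniformly distributed. It has more than $f$ fixed points with probability at most $1/(f+1)!\le2^{-f}$. There are at most $2\cdot4^\ell$ pairs $x,x'$. ■

A *step* is a triple $(\tau,\alpha,v)$, and its value is $\pi_{\tau,\alpha}(v)$. A *record* specifies the values of some steps. It is *admissible* if it extends to a good program and specifies at most $d/4$ values of each permutation.

**Lemma 21** *Let $\pi$ be uniform among all programs, good or not, that extend an admissible record. Let $v,v'\in V$, and let $x,x'$ be binary words of equal length at most $\ell$. Then the probability that $\pi_x(v)=\pi_{x'}(v')$ is either $1$ or at most $p$. It is at most $p$ if $x\neq x'$ and both computations begin with the same unrecorded step.*

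**Proof** We use induction on $|x|$. The case $|x|=0$ is trivial. If both first steps are recorded, the induction hypothesis applies to the remaining layers. Two cases remain.

1. *The first steps differ, and one of them is unrecorded.* Condition on the value of the other step and on all later layers. The unrecorded value is still uniform on at least $3d/4-1\ge d/2$ elements, and at most one of them gives equality. So the probability is at most $2/d\le p$.

2. *The first steps coincide and are unrecorded.* If $x=x'$, the probability is $1$. Otherwise write $x=uy$ and $x'=uy'$, where $u$ is the longest common prefix. The common element $w\in V$ reached after $u$ takes each value with probability at most $4/(3d)$, and it is independent of the later layers.

   Let $c(w)=\Pr[\pi_y(w)=\pi_{y'}(w)]$. As the record extends to a good program, $c(w)=1$ for at most $f$ elements $w$. Among the other elements, at most $d/4$ have a recorded first step under $y$, and these have $c(w)\le p$ by induction. All remaining ones have $c(w)\le2/d$ by the first case. The total is at most
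   $$\frac4{3d}\Bigl(f+\frac d4\,p\Bigr)+\frac2d=p .\qquad ■$$

**Theorem 22** *There is a constant $C$ with the following property. Let $H\ge2$ and $C\log^2H\le\Lambda\le\nu\le H$. Consider any randomized learner whose hypotheses are NFA with at most $H$ states. Then there are a target over $\{0,1,a,b\}$ with $N\le n\le\nu$ and $\lambda\le\Lambda$, and a teacher for it, such that the expected number of queries is*

$$\Omega\bigl(\nu\Lambda/\log^3H\bigr).$$

**Proof** *Parameters.* Let $\ell=\lfloor\log H\rfloor+2$, let $d$ be the largest power of two not exceeding $\Lambda/(20\ell)$, and let $K=\lfloor\nu/(6\ell d)\rfloor\ge1$. For large enough $C$ we have $d\ge24(6\ell+9)$, that is, $p\le1/24$. Moreover, $k\le2\ell$ and $\log K+1\le\ell$. Lemma 19 gives

$$n\le\nu\qquad\text{and}\qquad\lambda\le\ell+(4\ell+1)(d+\ell)\le\Lambda .$$

Choose the $K$ programs independently and uniformly. By Lemma 20, all are good with probability at least $3/4$. By averaging, it suffices to prove the bound for a deterministic learner and this random target.

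*The teacher.* It keeps a record for each block, initially empty. All blocks are initially *open*. A *probe* is a triple $(i,z,z')$ such that block $i$ is open and its record does not force $\pi^i(z)=\pi^i(z')$. When carried out, the probe is a *hit* if this equality holds and a *miss* otherwise.

After a hit, the teacher records all steps in the computations of $\pi^i(z)$ and $\pi^i(z')$. After $d/8$ hits in a block, it *closes* the block and records its whole program. So the record of an open block has at most $d/4$ values of each permutation.

For an MQ $a^izz'^Rb^i$ such that $(i,z,z')$ is a probe, the teacher carries out the probe and answers accordingly. The answer to any other MQ is determined by the records.

For an EQ, the teacher picks an open block $i$ and an element $v$ such that the step $(1,0,v)$ is unrecorded. It considers the $2^{\ell-1}>H$ keys $z$ that begin with $v0$.

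- If the hypothesis rejects one of the words $a^izz^Rb^i$, the teacher returns that word, which is in $L$.
- Otherwise it fixes an accepting run for each of these words. Two of the runs, for keys $z\ne z'$, are in the same state after $a^iz$ and $a^iz'$, respectively. So the hypothesis accepts $a^izz'^Rb^i$. By the last claim of Lemma 21, $(i,z,z')$ is a probe, and the teacher carries it out. After a miss it returns this word. After a hit it starts processing the EQ again.

All choices follow fixed rules that depend only on the query and the records. The strategy stops once all blocks are closed or the record of an open block is inadmissible. From then on the teacher answers truthfully in any fixed way.

*Counting.* Suppose that all programs are good and that the learner finishes within $q$ queries. Then open records remain admissible, and no hypothesis is accepted while a block is open. So the strategy makes exactly $G=Kd/8$ hits, and at most one miss per query. The positions of the hits in the sequence of probes form a $G$-element set $P\subseteq\{1,\dots,q+G\}$.

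We claim that this happens with a given $P$ with probability at most $p^G$. Consider a modified experiment in which the probes at positions outside $P$ are declared misses without being examined. The probes in $P$ are carried out, and the experiment is aborted if one of them misses.

Until it is aborted or the strategy stops, this experiment has looked only at recorded steps. Conditioned on its history, the programs are therefore uniform among the extensions of their records. By Lemma 21, each probe in $P$ is a hit with conditional probability at most $p$, so all $G$ are hits with probability at most $p^G$. If the real run has its hits exactly at $P$, then the experiment coincides with it. This proves the claim.

Let $q=\lfloor G/(24p)\rfloor$. The probability of finishing within $q$ queries is at most

$$\frac14+\binom{q+G}{G}p^G\ \le\ \frac14+\Bigl(\frac{3(q+G)p}G\Bigr)^G\ \le\ \frac14+4^{-G}\ \le\ \frac12 .$$

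The expected number of queries is thus at least

$$\frac G{48p}=\frac{Kd^2}{384(6\ell+9)} .$$

Since $Kd\ge\nu/(12\ell)$ and $d\ge\Lambda/(40\ell)$, this is $\Omega(\nu\Lambda/\ell^3)$. ■

**Remark 23** For $H$ polynomial in $\nu$, Theorems 16 and 22 show that the targets with $N\le\nu$ and $\lambda\le\Lambda$ have query complexity $\nu\Lambda$ up to logarithmic factors. The counterexamples that enforce the lower bound have length at most $2K+2k\le\nu$.

Both universal automata are needed in the upper bound. The hard targets satisfy $n\le\nu$ however large $\Lambda$ is, so $\lambda$ cannot be replaced by $\log n$. For DFA hypotheses, complementing targets and hypotheses shows the same for $\log\bar n$.

## 7. Discussions, Conclusions and Future Research

### 7.1. Comparison With Other MAT Learners

The bound $O(|\Sigma|N^2+N\log m)$ of Rivest and Schapire (1993) is shared by TTT (Isberner et al., 2014), ADT (Frohme, 2019) and $L^{\#}$ (Vaandrager et al., 2022). The closest precursor of `Rotate` that we know is the subtree replacement of ADT, which is a heuristic and does not lower that bound. We are not aware of an earlier efficient learner with a near-linear guarantee for any of the classes in Corollary 17. The learner of Bollig et al. (2009) can return exponentially smaller automata, but its query bounds are again at least quadratic in $N$.

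Our saving has a price. The classical learners use at most $N$ EQs, whereas we use $O(|\Sigma|N\log N)$. When $s$ is of order $N$, we gain nothing.

### 7.2. Decision Trees and Balancing

The *existence* of a discrimination tree of depth $O(s\log N)$ follows from bounds on the extended teaching dimension (Moshkov, 1983; Hegedüs, 1995; Hanneke and Yang, 2015); see also Bshouty and Makhoul (2018). Those constructions take the whole table as input. What is new here is that such a tree can be maintained while the table is unknown and growing, at a near-linear total cost.

Our balance condition is modelled on weight-balanced search trees (Nievergelt and Reingold, 1973). Rotating in order to reduce the path length goes back to Gonnet (1983). The entropy argument is a relative of the smaller-half argument of Hopcroft (1971), in a form that survives restructuring.

### 7.3. Lower Bounds on the Number of Queries

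Balcázar et al. (1997) and Kruger et al. (2023) bound the combined number of queries from below in terms of the number of states, without reference to factors. Forcing a small automaton to accept an uninformative counterexample, as our teacher does, is an idea of Angluin (1990). Some restriction on the hypotheses is necessary in Theorem 22, because with unrestricted hypotheses the halving algorithm (Littlestone, 1988) needs only $O(|\Sigma|N\log N)$ EQs.

### 7.4. Open Questions

For a fixed alphabet and counterexamples of polynomial length, our two bounds differ by a factor of order $\log^5N$. The lower bound does not address the factor $|\Sigma|$. We also do not know whether the upper bound can be achieved with at most $N$ EQs. Finally, our intermediate hypotheses are DFA, and we have not bounded the size of their universal automata. It remains open whether $\tilde O(|\Sigma|N\lambda)$ queries suffice when every hypothesis must itself be a UA of size polynomial in $n$.

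## References

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. Algorithms for learning finite automata from queries: A unified view. In *Advances in Algorithms, Languages, and Complexity*. Kluwer, 1997.

J. Björklund, H. Fernau, and A. Kasprzik. Polynomial inference of universal automata from membership and equivalence queries. Preprint, 30 pages. Our references are to this version; a journal version appeared in *Information and Computation*, 246, 2016.

B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, pages 1004–1009, 2009.

N. H. Bshouty and W. Makhoul. On polynomial time constructions of minimum height decision tree. arXiv:1802.00233, 2018.

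J. H. Conway. *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.

M. T. Frohme. Active automata learning with adaptive distinguishing sequences. arXiv:1902.01139, 2019.

G. H. Gonnet. Balancing binary trees by internal path reduction. *Communications of the ACM*, 26(12), 1983.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

J. E. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*. Academic Press, 1971.

M. Isberner, F. Howar, and B. Steffen. The TTT algorithm: A redundancy-free approach to active automata learning. In *Runtime Verification*, 2014.

M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.

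L. Kruger, B. Garhewal, and F. Vaandrager. Lower bounds for active automata learning. In *ICGI*, volume 217 of *PMLR*, pages 157–180, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

S. Lombardy and J. Sakarovitch. The universal automaton. In *Logic and Automata: History and Perspectives*, pages 457–504. Amsterdam University Press, 2008.

M. Yu. Moshkov. Conditional tests. *Problemy Kibernetiki*, 40, 1983. In Russian.

J. Nievergelt and E. M. Reingold. Binary search trees of bounded balance. *SIAM Journal on Computing*, 2(1):33–43, 1973.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

F. Vaandrager, B. Garhewal, J. Rot, and T. Wißmann. A new approach for active automata learning based on apartness. In *TACAS*, 2022.
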